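# Robust weighted completion time under nonnegative ellipsoidal uncertainty: strong NP-hardness and an efficient approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alès, Nguyen and Poss showed that minimizing the worst-case weighted sum of completion times on one machine is NP-hard when the processing times range over an arbitrary ellipsoid. We show that the problem is strongly NP-hard even for a Euclidean ball in the positive orthant. For every ellipsoid contained in the nonnegative orthant, we give a deterministic $(1+\varepsilon)$-approximation algorithm whose running time is $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ times a polynomial. Under the Exponential Time Hypothesis, the power 2 of $1/\varepsilon$ cannot be lowered, even for unit weights. If the ellipsoid may leave the orthant, no constant ratio is achievable in polynomial time unless P = NP.

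*Keywords:* Robust optimization, scheduling, computational complexity, approximation schemes.

## 1 Introduction

A set $\mathcal J=\{1,\dots,n\}$ of jobs with positive weights $w_j$ is to be sequenced on one machine. Write $\sigma(j)$ for the position of job $j$, and $C_j(\sigma,p)$ for its completion time under the processing times $p$. When $p$ is known, Smith's rule [16] minimizes $\sum_j w_jC_j$ by sorting the ratios $p_j/w_j$. When $p$ is only known to lie in a set $U$, the robust problem is

$$\mathrm{OPT}=\min_\sigma\ \max_{p\in U}\ \sum_{j\in\mathcal J}w_jC_j(\sigma,p). \tag{1}$$

We study (1) for the ellipsoids

$$U=\{\bar p+Q^{1/2}u:\ \|u\|_2\le 1\},$$

where $\bar p$ is positive, $Q$ is positive definite, and $w,\bar p,Q$ are rational. This is the problem $1||U^\Omega_p|\sum_jw_jC_j$ of Alès, Nguyen and Poss [2], whose parameters correspond to $Q_{ij}=\Omega^2\hat p_i\hat p_j\Sigma_{ij}$. We call $U$ *nonnegative* if none of its scenarios has a negative processing time, that is, if $Q_{jj}\le\bar p_j^2$ for all $j$. This condition puts no restriction on the rank of the correlation structure or on the signs of the correlations.

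For explicitly listed scenarios and unit weights, Problem (1) is NP-hard with two scenarios [17]. With arbitrarily many, it has a 2-approximation and is NP-hard to approximate below $6/5$ [12]. For budgeted uncertainty and general weights it is strongly NP-hard [4].

For ellipsoids, the main theorem of [2] gives NP-hardness in the ordinary sense. Its proof approximates the segment between two scenarios by a thin ellipsoid, so the processing times are almost perfectly correlated. In contrast, Novák, Gnatowski and Šůcha [13] solve the case of unit weights and diagonal $Q$ in pseudopolynomial time. For general weights and nonnegative ellipsoids, the best earlier ratio we know of is 2, obtained by applying Smith's rule to $\bar p$.

Our first contribution strengthens the theorem of [2]. With general weights, the problem is strongly NP-hard for a Euclidean ball, so correlation is not needed for hardness. With unit weights, it is strongly NP-hard for nonnegative ellipsoids. By [13], strong hardness cannot hold for balls and unit weights together unless P = NP.

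Our second contribution determines the approximability. For nonnegative ellipsoids and general weights, we give a deterministic approximation scheme running in time $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}|I|^{O(1)}$, where $|I|$ is the input length. The Exponential Time Hypothesis (ETH) excludes time $2^{O(\varepsilon^{-2+\eta})}|I|^{O(1)}$ for every $\eta>0$. Without nonnegativity, even exponential ratios are NP-hard to achieve. Section 2 contains the lower bounds and Section 3 the algorithm.

## 2 Complexity of $1||U^\Omega_p|\sum_jw_jC_j$

Let $W_j=\sum_{i:\sigma(i)\ge\sigma(j)}w_i$. Then $\sum_jw_jC_j(\sigma,p)=p^TW$, so the robust cost of $\sigma$ is $F(W)$, where

$$F(x)=\max_{p\in U}p^Tx=\bar p^Tx+\sqrt{x^TQx}. \tag{2}$$

From now on we read all sequences backwards and regard $w_j$ as the *length* of job $j$. Thus $W_j$ is the time at which $j$ ends.

The first reduction extracts a sum of squared deviations from the expansion of a square root. Harks [8] uses a similar strategy, with a different objective and gadget, for the airplane refueling problem.

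**Theorem 2.1** *For every fixed integer $r\ge1$, Problem (1) is strongly NP-hard even if $U$ is a Euclidean ball of radius at most $\min_j\bar p_j/r$.*

**Proof.** We reduce from the strongly NP-hard problem 3-Partition. We are given integers $a_1,\dots,a_{3m}\in(B/4,B/2)$ of sum $mB$, with $m\ge2$. The answer is yes exactly when some ordering of these integers has all of $B,2B,\dots,(m-1)B$ among its prefix sums.

Put $N=56m^3B^2$, $M=mN^2$ and $H=m^3B^2M^2$. For each $i$, create an *item* of length $Ma_i$ with target $0$. For each $k=1,\dots,m-1$, create $N$ *markers* of length 1 with target $kMB$. The total length $T$ is at most $2mMB$. Denote the targets by $d_j$, and for a sequence of these jobs let

$$G=\sum_j(W_j-d_j)^2 .$$

In a yes-instance, place the markers with target $kMB$ right after the prefix of items of length $kMB$. The markers contribute at most $(mN)^3\le M^2$ to $G$, and the items at most $3mT^2\le12H$. Hence $G\le13H$.

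In a no-instance, every ordering of the items misses some prefix length $kMB$. Each marker with this target has $|W_j-d_j|\ge M-mN\ge M/2$. Hence $G\ge NM^2/4=14H$.

Now add a job $0$ with $d_0=0$. Let $n$ be the resulting number of jobs, and set $\Lambda=nT^2$ and $w_0=\Lambda-T$. Let $U$ be the ball of radius $2\Lambda$ with center

$$\bar p_j=2(r\Lambda+T)w_j-2d_j\ \ge\ 2r\Lambda .$$

The sum $\sum_jw_jW_j=\frac12\big(\Lambda^2+\sum_jw_j^2\big)$ does not depend on the sequence. Up to a known constant, the cost is therefore

$$\Phi=2\Lambda\|W\|_2-2\sum_jd_jW_j .$$

Suppose that job 0 is last. Then $W_0=\Lambda$ and $V=\sum_{j\ne0}W_j^2\le\Lambda$. Apply $1+z/2-z^2/8\le\sqrt{1+z}\le1+z/2$ with $z=V/\Lambda^2$. For some $\theta\in[0,1/4]$ we get

$$\Phi=2\Lambda^2+V-2\sum_jd_jW_j-\theta=2\Lambda^2-\sum_jd_j^2+G-\theta. \tag{3}$$

In particular $\Phi\le2\Lambda^2+\Lambda$.

If job 0 is not last, two entries of $W$ are at least $\Lambda-T\ge0.9\Lambda$. Then $\Phi\ge2.5\Lambda^2-2nT\Lambda\ge2.25\Lambda^2$. So job 0 is last in every optimal sequence, and by (3) the optimal value separates $G\le13H$ from $G\ge14H$. All numbers are integers bounded by a polynomial in $m$ and $B$. □

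We turn to unit weights, for which $W$ is a permutation of $(1,\dots,n)$. We use the quasi-linear PCP theorem of Dinur [7], which builds on [3], followed by the linear-size reduction to bounded occurrences of [14]. Together they give constants $\gamma\in(0,1)$ and $\Delta\in\mathbb N$ and a polynomial-time map from 3-CNF formulas $\varphi$ with $s$ clauses to 3-CNF formulas $\psi$ such that:

- $\psi$ has $c\le s(\log s)^{O(1)}$ clauses of three literals, and each variable occurs at most $\Delta$ times;
- if $\varphi$ is satisfiable, so is $\psi$;
- otherwise, every assignment violates at least $\gamma c$ clauses of $\psi$.

The next lemma creates, for permutations, a gap of the kind that Charikar, Newman and Nikolov [5] obtained for discrepancy.

**Lemma 2.2** *There are constants $\alpha>0$ and $\beta\in\mathbb N$ with the following property. From $\psi$ one can compute a number $n=\Theta(c)$ and, for any integer $L\ge n$, an integer positive definite $n\times n$ matrix $Q$ with $Q_{jj}\le(\beta L)^2$, in time polynomial in $c$ and $\log L$. The minimum of $\sqrt{W^TQW}$ over permutations $W$ is at most $n^3$ if $\varphi$ is satisfiable, and at least $\alpha Ln^{3/2}-n^3$ otherwise.*

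**Proof.** Encode true as $1$ and false as $-1$, so that literals have the form $\pm\xi_i$. For each clause $C$ with literals $\ell_1,\ell_2,\ell_3$, introduce two new variables and the affine form

$$h_C(\xi)=\ell_1+\ell_2+\ell_3+\xi_{C,1}+\xi_{C,2}-1 .$$

There are now $m$ variables, with $2c\le m\le5c$. If $C$ is satisfied, some choice of the two new signs gives $h_C=0$. If $C$ is violated, every choice gives $|h_C|\ge2$. When $\varphi$ is unsatisfiable, comparing any $\xi\in\mathbb R^m$ with its sign vector yields

$$\sum_C|h_C(\xi)|+\Delta\sum_{i=1}^m\big||\xi_i|-1\big|\ \ge\ 2\gamma c\ \ge\ 0.4\gamma m. \tag{4}$$

Fix an integer $K$ with $0.4\gamma K\ge6\Delta+1$. Put $R=Km$, $n=2R+1$, and $r_i=R+1-i\ge R/2$ for $i\le m$. The centered positions $y_j=W_j-R-1$ form a permutation of $-R,\dots,R$. Assign to the jobs $j>2m$ distinct targets $t_j\in\{-(R-m),\dots,R-m\}$. Set $\xi_i=y_i/r_i$ for $i\le m$. Let $\rho$ be the vector with the entries $y_j-t_j$ for $j>2m$ and $Rh_C(\xi)$ for all clauses $C$. It has at most $n$ entries.

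If $\varphi$ is satisfiable, take a sign vector $\xi$ on which all $h_C$ vanish. The permutation with $y_i=r_i\xi_i$ and $y_{m+i}=-r_i\xi_i$ for $i\le m$, and $y_j=t_j$ otherwise, has $\rho=0$.

Suppose that $\varphi$ is unsatisfiable. Every permutation satisfies $\sum_j|y_j|=2\sum_ir_i+\sum_{j>2m}|t_j|$, and so

$$\sum_{j\le2m}(R-|y_j|)=m(m-1)+\sum_{j>2m}(|y_j|-|t_j|)\le m^2+\|\rho\|_1 .$$

The terms on the left are nonnegative, and $\big||y_i|-r_i\big|\le(R-|y_i|)+(R-r_i)$. Therefore

$$\sum_i\big||\xi_i|-1\big|\le\frac2R\big(2m^2+\|\rho\|_1\big).$$

Inserting this in (4) gives $(1+2\Delta)\|\rho\|_1\ge(0.4\gamma K-4\Delta)m^2$. Thus $\|\rho\|_1\ge m^2$, and $\|\rho\|_2\ge\alpha n^{3/2}$ with $\alpha=1/(9K^2)$.

It remains to define $Q$. Write $\rho=A_0W+b$. The columns of $A_0$ have Euclidean norm at most $2\Delta$, and the entries of $b$ have absolute value at most $6n$. Since $\mathbf 1^TW=n(n+1)/2$, we have $\rho=AW$ for

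$$A=A_0+\frac{2}{n(n+1)}\,b\mathbf 1^T .$$

The columns of $A$ have norm at most $2\Delta+12$. Round the entries of $LA$ down to obtain an integer matrix $\tilde A$, and let $Q=\tilde A^T\tilde A+I$. Then $\sqrt{Q_{jj}}\le(2\Delta+13)L$, and every permutation satisfies

$$\Big|\sqrt{W^TQW}-L\|\rho\|_2\Big|\le n^{5/2}+n^{3/2}\le n^3 .\qquad\square$$

**Theorem 2.3** *Let all weights be 1.*

*(i) For nonnegative ellipsoids, Problem (1) is strongly NP-hard. Under ETH, for no $\eta>0$ does it have a $(1+\varepsilon)$-approximation scheme running in time $2^{O(\varepsilon^{-2+\eta})}|I|^{O(1)}$.*

*(ii) For arbitrary ellipsoids and every fixed integer $k\ge1$, it has no polynomial-time $2^{n^k}$-approximation unless P = NP.*

**Proof.** We may assume that $n$ exceeds any given constant.

(i) Apply Lemma 2.2 with $L=n^2$, and set $\bar p_j=2\beta L$ for all $j$. The ellipsoid is nonnegative, and the data are polynomially bounded integers. Every sequence has nominal cost $Z=\beta n^3(n+1)$. Hence $\mathrm{OPT}\le Z+n^3$ if $\varphi$ is satisfiable, and $\mathrm{OPT}\ge Z+\alpha n^{7/2}-n^3$ otherwise. This proves strong NP-hardness.

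Moreover, a $(1+\varepsilon)$-approximation separates the two cases for some $\varepsilon=\Theta(n^{-1/2})$. We may take $\eta<1$. A scheme as in the statement would then decide $\varphi$ in time $2^{O(n^{1-\eta/2})}s^{O(1)}=2^{o(s)}$. By the sparsification lemma [10], ETH excludes this.

(ii) Take $L=n^22^{n^k}$ and $\bar p_j=1$. The two cases give $\mathrm{OPT}\le2n^3$ and $\mathrm{OPT}\ge\alpha n^{7/2}2^{n^k}-n^3$, whose ratio exceeds $2^{n^k}$. □

## 3 An efficient approximation scheme

**Theorem 3.1** *For nonnegative ellipsoids, arbitrary positive weights and $0<\varepsilon\le1/2$, a deterministic algorithm finds a sequence of cost at most $(1+\varepsilon)\mathrm{OPT}$ in time $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}|I|^{O(1)}$.*

The algorithm assigns deadlines to the jobs by dynamic programming. The difficulty is that $F$ couples all the jobs, so partial solutions cannot be ranked by their cost. We rank them by their distance to a sparse *guide* vector, which we enumerate. When the guide is a suitable random rounding of an optimal solution, the errors made in discarding partial solutions add up like variances.

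Several ingredients are classical. Geometric deadlines and time stretching appear in [1], and in [9] for separable job-dependent costs. The rounding of basic solutions follows [11]. The guides come from Maurey's sampling argument [15] and pairwise independent sampling [6].

**Preliminaries** We may assume that $1/\varepsilon$ and the weights are integers. It suffices to reach the ratio $1+O(\varepsilon)$. Number the jobs so that $\bar p_1/w_1\ge\dots\ge\bar p_n/w_n$, and put $S_j=w_1+\dots+w_j$. By Smith's rule, $W=S$ minimizes $\bar p^TW$. Scale $U$ so that the numbers $s_j=\bar p_jS_j$ sum to 1.

By (2), $F$ is positively homogeneous and subadditive. As $U$ is nonnegative, $F$ is also nondecreasing in each coordinate, and $\sqrt{x^TQx}\le\bar p^Tx$ for $x\ge0$. Hence $1\le\mathrm{OPT}\le F(S)\le2$.

Throughout this section, $\|\cdot\|$ is the norm of the inner product $\langle x,y\rangle=x^T(\bar p\bar p^T+Q)y$. It satisfies

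$$|F(x)-F(y)|\le2\|x-y\|,\qquad\text{and}\qquad\|x\|^2\le2(\bar p^Tx)^2\ \text{ for }x\ge0. \tag{5}$$

We write $\mathbf 1_j$ for the $j$th unit vector, and $x_G$ for $x$ with its entries outside $G$ set to zero.

Split $1,\dots,n$ greedily into consecutive *groups* $G_1,\dots,G_N$, each of which is a singleton or satisfies $s(G_i):=\sum_{j\in G_i}s_j\le\varepsilon^4$. Taking each group as long as possible ensures $s(G_i)+s(G_{i+1})>\varepsilon^4$. Thus $N=O(\varepsilon^{-4})$.

**Deadlines** Call a positive vector $x$ *$\lambda$-feasible* if $\sum_{j:x_j\le t}w_j\le\lambda t$ for all $t>0$. Sorting the jobs by $x_j$ then gives $W\le\lambda x$, and so a sequence of cost at most $\lambda F(x)$. Let $D$ be the set of integer powers of $1+\varepsilon$, and let $D_j=D\cap[\varepsilon S_j,3S_j/\varepsilon]$.

**Lemma 3.2** *There is a 1-feasible $x^*\in\prod_jD_j$ with $F(x^*)\le\mathrm{OPT}+O(\varepsilon)$ and $\bar p^Tx^*\le6$.*

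**Proof.** Let $W^*$ be optimal. Let $x_j^*$ be the smallest element of $D$ that is at least

$$\max\big\{\varepsilon S_j,\ (1+\varepsilon)\min\{W_j^*,S_j/\varepsilon\}\big\}.$$

Then $x_j^*\in D_j$. If $x^*_j\le t$, then $W_j^*\le t/(1+\varepsilon)$ or $S_j\le\varepsilon t/(1+\varepsilon)$. These two sets of jobs have lengths at most $t/(1+\varepsilon)$ and $\varepsilon t/(1+\varepsilon)$, so $x^*$ is 1-feasible. Finally, $x^*\le(1+\varepsilon)^2W^*+\varepsilon(1+\varepsilon)S$ gives

$$\bar p^Tx^*\le F(x^*)\le(1+\varepsilon)^2\mathrm{OPT}+2\varepsilon(1+\varepsilon)\le6.\qquad\square$$

We fix this $x^*$ for the analysis. The algorithm does not know it.

**States** The next lemma encodes feasibility by a small set of states between consecutive groups. Below, $\tau$ denotes a bound of the form $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$.

**Lemma 3.3** *In time $\tau|I|^{O(1)}$ one can construct sets $V_0=\{v_0\},V_1,\dots,V_N$, each of size at most $\tau$, and a deterministic procedure $\mathrm{Ext}_i(u,v,e)$ for $u\in V_{i-1}$, $v\in V_i$ and $e\in\mathbb Q^n$. A call takes time $\tau$ times a polynomial in $|I|$ and the length of $e$. It either fails or returns a vector $y$ supported on $G_i$, with $y_j\in D_j$ for $j\in G_i$. Moreover:*

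*(a) If $v_i\in V_i$ and $y^i=\mathrm{Ext}_i(v_{i-1},v_i,e^i)$ for $i=1,\dots,N$, with arbitrary vectors $e^i$, then $\sum_iy^i$ is $(1+2\varepsilon)$-feasible.*

*(b) There are states $v_i^*\in V_i$ such that, for all $i$ and $e$, the call $\mathrm{Ext}_i(v^*_{i-1},v^*_i,e)$ returns a vector $y$ with*

$$\|e+y\|^2\le\|e+x^*_{G_i}\|^2+18\varepsilon^2s(G_i).$$

**Proof.** *Chunks.* Job $j$ has *class* $h$ if $2^h\le S_j<2^{h+1}$. The jobs of class $h$ have total length below $2^{h+1}$, and their deadlines lie in $D^h=D\cap[\varepsilon2^h,6\cdot2^h/\varepsilon]$. Let $K=O(\varepsilon^{-1}\log(1/\varepsilon))$ be an integer bound on $|D^h|$, and put $\theta=\varepsilon^2/(6NK)$.

A job of class $h$ is *long* if $w_j>\theta2^h$, and *short* otherwise. Each long job forms a *chunk* by itself. The short jobs that share a class and a group form one chunk. A class thus has at most $2/\theta+N\le3/\theta$ chunks. Groups and classes are both intervals of jobs, so we can order the chunks with both group and class nondecreasing.

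*Profiles.* A *profile* of a chunk $C$ of class $h$ specifies, for each $t\in D^h$, a multiple $b_t\in[0,2^{h+1}]$ of $\theta^22^h$. We extend it by $b_t=0$ for $t<\min D^h$ and $b_t=w(C)$ for $t>\max D^h$. Deadlines $y_j\in D_j$ for $j\in C$ *fit* the profile if

$$\sum_{j\in C:\,y_j\le t}w_j\le b_t\qquad\text{for all }t\in D^h .$$

The inequality then holds for all $t\in D$. The deadlines *nearly fit* if these inequalities hold after at most $K$ short jobs are omitted from the sums.

Let $\mathcal T$ be the union of the sets $D^h$ over the nonempty classes. A choice of one profile $b^C$ per chunk is *admissible* if $\sum_Cb^C_t\le(1+\varepsilon)t$ for all $t\in\mathcal T$.

Only classes with $\varepsilon2^h\le t$ contribute at time $t$, and for these $\sum_h2^h\le2t/\varepsilon$. This has two consequences.

- Round up the loads of $x^*$ in each chunk to obtain profiles that $x^*$ fits. The rounding adds at most $(3/\theta)\theta^2\cdot2t/\varepsilon\le\varepsilon t$ at time $t$. So these profiles are admissible.
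- Suppose that $y$ nearly fits admissible profiles in every chunk. The omitted jobs add at most $NK\theta\cdot2t/\varepsilon\le\varepsilon t$ at time $t$. All entries of $y$ lie in $\mathcal T$, so $y$ is $(1+2\varepsilon)$-feasible.

*The graph.* We build a layered graph with a source $v_0$ and one further layer per chunk. Consider a chunk $C$ of class $h$. A node of its layer records, for each $t\in D^h$, the sum of the values $b_t$ over the chunks up to $C$. We keep only nodes in which each such sum is at most $(1+\varepsilon)t$. An arc into this layer corresponds to a profile of $C$.

No other information is needed. For $t>\max D^h$, the partial sum is the total length of the chunks so far. For $t<\min D^h$, later chunks add nothing. For $t\in\mathcal T$, the final sum is checked at the last chunk whose class satisfies $t\in D^h$. Hence paths through all layers correspond to admissible choices of profiles.

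The sum recorded for $t$ is a constant plus multiples of $\theta^22^{h'}$, over classes $h'$ with $t\in D^{h'}$. These classes have $2^{h'}\ge\varepsilon t/6$, so the sum takes $O(\theta^{-2}\varepsilon^{-1})$ values. Each layer therefore has $(1/\varepsilon)^{O(K)}$ nodes and incoming arcs. Let $V_i$ be the layer of the last chunk of $G_i$. Let $v_i^*$ be its node on the path given by the rounded profiles of $x^*$.

*The procedure.* If $G_i=\{j\}$, try every deadline in $D_j$ that fits the profile of an arc from $u$ to $v$, and return one minimizing $\|e+y\|$. Fail if there is none. Property (b) is immediate in this case.

Otherwise, use the linear cost $\langle e,y\rangle=\sum_jc_jy_j$. For each arc belonging to a chunk $C\subseteq G_i$, we compute deadlines that nearly fit its profile and cost no more than any deadlines that fit it. For a long job this is done by enumeration. For a chunk of short jobs, solve the following linear program in the variables $z_{jt}\ge0$, for $j\in C$ and $t\in D_j$:

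$$\min\sum_{j,t}c_jt\,z_{jt}\quad\text{s.t.}\quad\sum_tz_{jt}=1\ \ (j\in C),\qquad\sum_j\sum_{t'\le t}w_jz_{jt'}\le b_t\ \ (t\in D^h).$$

A basic optimal solution has at most $|C|+K$ positive variables, so it splits at most $K$ jobs. Give each job the cheapest deadline in its support. The result nearly fits, and the cost does not increase.

Discard the arcs for which the enumeration or the linear program has no solution. Return the deadlines along a cheapest path from $u$ to $v$, and fail if there is no such path. The graph is acyclic, so negative costs cause no difficulty.

Concatenating the paths used for all the groups proves (a). For $u=v^*_{i-1}$ and $v=v_i^*$, we have $\langle e,y\rangle\le\langle e,x^*_{G_i}\rangle$, and hence $\|e+y\|^2\le\|e+x^*_{G_i}\|^2+\|y\|^2$. By (5),

$$\|y\|^2\le2\big(3s(G_i)/\varepsilon\big)^2\le18\varepsilon^2s(G_i),$$

which proves (b). □

**Guides** Enumerating all vectors with $O(\varepsilon^{-2})$ nonzero entries would put $\varepsilon$ in the exponent of $n$. We avoid this through the bound $\bar p_jx_j^*\le3s_j/\varepsilon$, which lets us sample the unknown $x^*$ using the known numbers $s_j$.

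**Lemma 3.4** *In time $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}|I|^{O(1)}$ one can list a set $\mathcal G\subset\mathbb Q^n$ with the following property. There is a random vector $g$ with independent coordinates, finitely many rational values and mean $x'$, such that*

$$\sum_{i=1}^N\|(x'-x^*)_{G_i}\|\le27\varepsilon,\qquad\mathbb E\|g-x'\|^2\le36\varepsilon^2,\qquad\Pr(g\in\mathcal G)\ge\tfrac12 .$$

**Proof.** Let $M=N/\varepsilon^3$, and let $q$ be a prime between $\max\{M,2n\}$ and twice that number. Distribute the residues modulo $q$ among the jobs so that job $j$ owns a fraction $\pi_j\ge s_j/2$ of them. This is possible because $\sum_j\lceil qs_j/2\rceil\le q/2+n\le q$.

For $(a,b)\in\mathbb Z_q^2$ and $k=1,\dots,M$, let $J_k$ be the owner of $ak+b$. For each pair $(a,b)$, put in $\mathcal G$ all sums of at most $36/\varepsilon^2$ vectors $(\varepsilon^2/\bar p_j)\mathbf 1_j$ with $j\in\{J_1,\dots,J_M\}$, repetitions allowed. Then $|\mathcal G|\le q^2(M+1)^{36/\varepsilon^2}$, which gives the time bound.

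For uniform $(a,b)$, the $J_k$ are pairwise independent with law $\pi$. The vector

$$x'=\frac1M\sum_{k=1}^M\frac{x^*_{J_k}}{\pi_{J_k}}\mathbf 1_{J_k}$$

has mean $x^*$. Using pairwise independence, (5) and $\bar p_jx_j^*/\pi_j\le6/\varepsilon$, we get

$$\mathbb E\sum_i\|(x'-x^*)_{G_i}\|^2\le\frac1M\sum_j\frac{2(\bar p_jx_j^*)^2}{\pi_j}\le\frac{72}{\varepsilon M}=\frac{72\varepsilon^2}N .$$

By the Cauchy–Schwarz inequality, $\mathbb E\sum_i\|(x'-x^*)_{G_i}\|\le9\varepsilon$. Also $\mathbb E\,\bar p^Tx'\le6$. By Markov's inequality, some pair $(a,b)$ satisfies both $\sum_i\|(x'-x^*)_{G_i}\|\le27\varepsilon$ and $\bar p^Tx'\le18$. Fix that pair and its $x'$.

Independently for each $j$, round $\bar p_jx_j'$ up or down to a multiple of $\varepsilon^2$, preserving the mean. Call the result $\bar p_jg_j$. Its variance is at most $\varepsilon^2\bar p_jx'_j$, so

$$\mathbb E\|g-x'\|^2=\sum_j\|\mathbf 1_j\|^2\,\mathrm{Var}(g_j)\le2\varepsilon^2\bar p^Tx'\le36\varepsilon^2 .$$

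With probability at least $1/2$ we have $\bar p^Tg\le36$, and then $g\in\mathcal G$. □

**The algorithm** For a vector $g$, write $g_{\le i}=g_{G_1\cup\dots\cup G_i}$. The dynamic program with guide $g$ stores at most one vector $x(v)$ per state, starting from $x(v_0)=0$. For $i=1,\dots,N$ and $v\in V_i$, it forms the candidates

$$x(u)+\mathrm{Ext}_i\big(u,v,\,x(u)-g_{\le i}\big)$$

over all $u\in V_{i-1}$ for which $x(u)$ exists and the call succeeds. It stores as $x(v)$ a candidate nearest to $g_{\le i}$, breaking ties by a fixed order of $V_{i-1}$.

We run this program for every $g\in\mathcal G$. For each stored vector $x(v)$ with $v\in V_N$, we sort the jobs by their deadlines. We return the cheapest sequence obtained.

**Proof of Theorem 3.1.** All vectors and squared norms are rationals of length polynomial in $|I|$ and $1/\varepsilon$. Costs of the form (2) can be compared exactly by squaring. The running time thus follows from Lemmas 3.3 and 3.4.

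For the analysis, run the dynamic program with the random guide $g$ of Lemma 3.4, whether or not it belongs to $\mathcal G$. By Lemma 3.3(b), every $x(v_i^*)$ exists, and the errors $e_i=x(v_i^*)-g_{\le i}$ satisfy

$$\|e_i\|^2\le\big\|e_{i-1}+(x^*-x')_{G_i}+(x'-g)_{G_i}\big\|^2+18\varepsilon^2s(G_i). \tag{6}$$

The states $v_i^*$ do not depend on $g$, and the vectors stored in $V_{i-1}$ depend only on $g_{\le i-1}$. Hence $(x'-g)_{G_i}$, which has mean zero, is independent of $e_{i-1}$. Put

$$a_i=\big(\mathbb E\|e_i\|^2\big)^{1/2},\qquad\beta_i=\|(x^*-x')_{G_i}\|,\qquad\nu_i=\mathbb E\|(x'-g)_{G_i}\|^2+18\varepsilon^2s(G_i).$$

Taking expectations in (6) gives $a_i^2\le(a_{i-1}+\beta_i)^2+\nu_i$. Since $a_0=0$, induction yields

$$a_i\le\sum_{k\le i}\beta_k+\Big(\sum_{k\le i}\nu_k\Big)^{1/2}.$$

The coordinates of $g$ are independent, so $\sum_i\nu_i=\mathbb E\|g-x'\|^2+18\varepsilon^2\le54\varepsilon^2$. Thus $a_N\le35\varepsilon$, and

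$$\mathbb E\|x(v_N^*)-x^*\|\le a_N+\mathbb E\|g-x'\|+\|x'-x^*\|\le68\varepsilon .$$

Since $\Pr(g\in\mathcal G)\ge1/2$, some guide in $\mathcal G$ produces a vector $x=x(v_N^*)$ with $\|x-x^*\|\le136\varepsilon$. This vector is $(1+2\varepsilon)$-feasible by Lemma 3.3(a). By (5) and Lemma 3.2, the corresponding sequence costs at most

$$(1+2\varepsilon)\big(F(x^*)+272\varepsilon\big)\le(1+O(\varepsilon))\,\mathrm{OPT}.$$

Dividing $\varepsilon$ by a suitable constant completes the proof. □
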